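\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}:\ }

\begin{document}

\title{Mean field games with quadratic Hamiltonian:\\ how far Gu\'eant's scheme extends to nonlocal couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu\'eant's scheme solves the mean field games equations with quadratic Hamiltonian by alternating a backward and a forward semilinear heat equation. Its convergence was proved for local monotone couplings. We study the same scheme for bounded $C^1$ nonlocal couplings, with continuous data and a positive initial density. We classify couplings by the half-angle $\theta$ of a sector containing the numerical range of their derivative. For $\theta=0$, that is for convex potential games, the scheme converges geometrically from every initial guess. For every $\theta>0$, and every dimension, volatility and horizon, we construct a smooth monotone coupling of angle at most $\theta$ for which the scheme started from zero does not converge. Local stability has a different threshold. The equilibrium is always asymptotically stable for the scheme if $\theta\le\pi/4$. For every larger $\theta$ it can be unstable, whatever constant damping is added.
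\end{abstract}

\section*{Introduction}

With a quadratic Hamiltonian, the mean field games equations of J.-M. Lasry and P.-L. Lions \cite{LL} are
$$\mathrm{(HJB)}\quad \partial_t u+\frac{\sigma^2}{2}\Delta u+\frac12|\nabla u|^2=-f[m],\qquad\quad
\mathrm{(K)}\quad \partial_t m+\nabla\cdot(m\nabla u)=\frac{\sigma^2}{2}\Delta m .$$
We pose them on $[0,T]\times\Omega$, $\Omega=(0,1)^d$, with Neumann conditions, $u(T)=u_T$ and $m(0)=m_0$. The coupling $f[m]$ is a function of $x$ that may depend on the whole density $m(t,\cdot)$. Put $F=-f/\sigma^2$. In the unknowns $\phi=e^{u/\sigma^2}$ and $\psi=me^{-u/\sigma^2}$ of \cite{GLL}, the equations become
$$(\mathcal S)\qquad \partial_t\phi+\frac{\sigma^2}{2}\Delta\phi=F[\phi\psi]\,\phi,\qquad
\partial_t\psi-\frac{\sigma^2}{2}\Delta\psi=-F[\phi\psi]\,\psi,$$
with $\phi(T)=e^{u_T/\sigma^2}$ and $\psi(0)=m_0/\phi(0)$. O. Gu\'eant \cite{G} proposed to start from $\psi^0=0$ and to solve in turn
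\begin{align}
\partial_t\phi^{n+\frac12}+\frac{\sigma^2}{2}\Delta\phi^{n+\frac12}&=F[\phi^{n+\frac12}\psi^n]\,\phi^{n+\frac12}, & \phi^{n+\frac12}(T)&=e^{u_T/\sigma^2},\label{back}\\
\partial_t\psi^{n+1}-\frac{\sigma^2}{2}\Delta\psi^{n+1}&=-F[\phi^{n+\frac12}\psi^{n+1}]\,\psi^{n+1}, & \psi^{n+1}(0)&=m_0/\phi^{n+\frac12}(0).\label{forw}
\end{align}
The scheme has no parameter to tune. Gu\'eant proved that it converges when $f[m](x)=f(x,m(x))$ is bounded, and continuous and decreasing in its second variable. He related this hypothesis to the Lasry--Lions condition for uniqueness.

A local decreasing coupling has three properties at once. It gives a comparison principle, on which the proof in \cite{G} rests. It makes $F$ the gradient of a convex functional. And it makes $F$ monotone in the sense of Lasry and Lions. For nonlocal couplings these properties differ, while (\ref{back})--(\ref{forw}) still makes sense, so one can ask which of them the scheme needs.

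We say that $F$ has \emph{angle at most} $\theta$ if the numerical range of its derivative lies in the sector $|\arg z|\le\theta$. Angle $0$ means that $F$ has a convex potential, and the limiting angle $\pi/2$ is Lasry--Lions monotonicity. For bounded $C^1$ couplings (Definition \ref{def}) and continuous data with $m_0>0$, we prove the following for all $d$, $\sigma$ and $T$.
\begin{itemize}
\item If $\theta=0$, the scheme converges from every initial guess, at a geometric rate (Theorem \ref{th:pot} and Corollary \ref{cor}). No comparison principle is needed.
\item This cannot be extended to any positive angle. For each $\theta>0$ there are smooth data and a smooth, time-independent coupling of angle at most $\theta$ for which the iterates issued from $\psi^0=0$ oscillate forever, although the equilibrium is unique. The oscillation survives uniformly small perturbations of the coupling (Theorem \ref{th:cex}).
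\item The equilibrium is asymptotically stable for the scheme, for all data and all couplings of angle at most $\theta$, if and only if $\theta\le\pi/4$. More precisely, we find the smallest closed set that contains the spectra of all the linearized schemes (Theorems \ref{th:loc} and \ref{th:sharp}).
\end{itemize}
The second result is the main one. By the third, the failure it describes is invisible to a linear stability analysis when $\theta\le\pi/4$. All our results concern the iteration (\ref{back})--(\ref{forw}) itself, not its finite difference version.

We know of no earlier convergence or divergence result for this scheme with nonlocal couplings. Other iterations are known to converge for potential games, notably fictitious play \cite{CH} and the generalized conditional gradient method \cite{LP,NS}, and they have been combined with the same change of variables \cite{IIKSY,NS}. They average successive best responses and need a step size rule. Splitting methods for non-potential nonlocal games are given in \cite{LN}. A different Sinkhorn-type recursion, for mean field Schr\"odinger bridges, is analyzed locally in \cite{ECH}.

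Two ideas below come from elsewhere. The computation behind Theorem \ref{th:pot} is that of the two-sweep monotonic algorithms of quantum control \cite{ZR,MT}; see \cite[Lemma 3.2]{ST}. Such algorithms were applied to mean field games whose cost is \emph{concave} in $m$ \cite{LST,ST}. We observe that Gu\'eant's scheme is an algorithm of this type for the dual problem of a \emph{convex} game. For Theorem \ref{th:cex}, we first prescribe a cycle on roots of unity and then fit a convex function to it, as was done for the heavy-ball method in \cite{GTD}.

Section 1 defines the scheme for general couplings. Section 2 treats potential couplings. Section 3 contains the counterexample. Section 4 studies the scheme near the equilibrium, and section 5 gives the examples showing that the local result is optimal.

\section{The scheme for a general coupling}

Let $X=C(\overline\Omega)$ and $Y=C([0,T];X)$, both with the uniform norm $\|\cdot\|$. Let $Y_+$ be the open set of strictly positive functions of $Y$, and let $\langle g,g'\rangle=\int_\Omega g\overline{g'}$. Throughout, $u_T\in X$, and $m_0\in X$ is a probability density that is strictly positive on $\overline\Omega$. The iterates do not conserve mass \cite[Proposition 6]{G}, so we take couplings defined on all of $X$.

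\begin{Def}\label{def}
A map $F:X\to X$ is \emph{admissible} if it is of class $C^1$, has bounded range, and $DF$ is bounded on bounded sets. Let $\Sigma_\theta=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\theta\}$. For $0\le\theta<\pi/2$, the map $F$ has \emph{angle at most} $\theta$ if
$$\langle DF[m]g,g\rangle\in\Sigma_\theta\qquad\text{for all } m\in X \text{ and } g\in C(\overline\Omega;\C).$$
The angle of a $C^1$ map from $\R^q$ to $\R^q$ is defined in the same way, with $g\in\C^q$.
\end{Def}

This is the usual notion of a sectorial form \cite{K}. The maps of angle at most $\theta$ form a convex cone. They are monotone, meaning that $\langle F[m]-F[m'],m-m'\rangle\ge0$. Angle $0$ says that every $DF[m]$ is symmetric and nonnegative. Equivalently, $F$ is the gradient of a convex functional, namely $G(m)=\int_0^1\langle F[sm],m\rangle\,ds$.

All the parabolic equations below carry Neumann conditions and are solved in $Y$ in the mild sense. Their source terms are bounded. On compact subintervals of $(0,T)$, the solutions therefore have one time derivative and two space derivatives in every $L^p$, $p<\infty$. We integrate by parts on such intervals and reach the endpoints by continuity.

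We write (\ref{back}) as $\phi^{n+\frac12}=\Phi(\psi^n)$ and (\ref{forw}) as $\psi^{n+1}=\Psi(\phi^{n+\frac12})$, and we set $\cT=\Psi\circ\Phi$.

\begin{Proposition}\label{pr:wp}
Let $F$ be admissible. Then $\Phi:Y\to Y_+$ and $\Psi:Y_+\to Y_+$ are well defined and of class $C^1$, and they are smooth if $F$ is. The sets $\Phi(Y)$ and $\cT(Y)$ lie in compact subsets of $Y_+$. If $F$ is monotone, then $(\mathcal S)$ has exactly one solution in $Y_+\times Y_+$.
\end{Proposition}

\pf
\step{The two maps}
In each equation the nonlinearity is Lipschitz on bounded sets and has linear growth, so there is a unique global solution. This solution solves a linear heat equation whose potential is bounded by $M=\sup_m\|F[m]\|$. By the maximum principle, it lies between $e^{-MT}$ and $e^{MT}$ times the solution without potential.

The linearized equations are linear Volterra equations and are uniquely solvable. The implicit function theorem then gives the regularity of $\Phi$ and $\Psi$.

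The functions of $\Phi(Y)$ have the same terminal value, uniformly bounded source terms and a common positive lower bound. Hence $\overline{\Phi(Y)}$ is a compact subset of $Y_+$, and so is its image under $\Psi$. Schauder's theorem gives a fixed point of $\cT$, that is, a solution of $(\mathcal S)$.

\step{Uniqueness}
This is the argument of \cite{LL}. For two solutions, put $m_k=\phi_k\psi_k$ and $w=\ln(\phi_1/\phi_2)$. Then
$$\frac{d}{dt}\langle w,m_1-m_2\rangle=\langle F[m_1]-F[m_2],m_1-m_2\rangle+\frac{\sigma^2}{2}\int_\Omega(m_1+m_2)|\nabla w|^2 .$$
The bracket on the left vanishes at $t=0$ and at $t=T$. So $w$ depends on $t$ only, and $w'=F[m_1]-F[m_2]$. It follows that $e^w\psi_1$ and $\psi_2$ solve the same linear Cauchy problem. Thus $m_1=m_2$, then $w'=0$, and finally $w=0$.\qed

\section{Convergence for potential couplings}

In this section $F$ is admissible and is the gradient of a convex functional $G$. We set
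$$P(m)=\langle F[m],m\rangle-G(m),\qquad \mathcal B(m',m)=G(m')-G(m)-\langle F[m],m'-m\rangle\ge0,$$
so that
\begin{equation}\label{breg}
\langle m',F[m']-F[m]\rangle=P(m')-P(m)+\mathcal B(m',m).
\end{equation}
Here and in section 3 we write $m^{n+\frac12}=\phi^{n+\frac12}\psi^n$ and $m^{n+1}=\phi^{n+\frac12}\psi^{n+1}$. The quantity that replaces the ordering of the iterates is
$$J_n=\int_0^TP(m^{n+\frac12})\,dt+\int_\Omega m_0\ln\phi^{n+\frac12}(0).$$
Up to normalization, it is the dual functional of \cite{LL} evaluated at the control $F[m^{n+\frac12}]$.

\begin{Proposition}\label{pr:desc}
Let $\psi^0\in Y$, $n\ge1$ and $r_n=\phi^{n+\frac12}(0)/\phi^{n-\frac12}(0)$. Then
$$J_{n-1}-J_n=\int_\Omega m_0(r_n-1-\ln r_n)+\int_0^T\Big(\mathcal B(m^n,m^{n-\frac12})+\mathcal B(m^{n+\frac12},m^n)\Big)dt\ \ge0 .$$
\end{Proposition}

\pf The Laplacians cancel when we differentiate the masses:
$$\frac{d}{dt}\int_\Omega m^n=-\big\langle m^n,F[m^n]-F[m^{n-\frac12}]\big\rangle,\qquad
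\frac{d}{dt}\int_\Omega m^{n+\frac12}=\big\langle m^{n+\frac12},F[m^{n+\frac12}]-F[m^n]\big\rangle .$$
The two densities agree at $t=T$. At $t=0$ they equal $m_0$ and $r_nm_0$. We subtract, integrate in time and use (\ref{breg}) twice:
$$\int_\Omega m_0(1-r_n)=\int_0^T\Big(P(m^{n+\frac12})-P(m^{n-\frac12})+\mathcal B(m^n,m^{n-\frac12})+\mathcal B(m^{n+\frac12},m^n)\Big)dt .$$
Adding $\int_\Omega m_0\ln r_n$ to both sides gives the identity.\qed

\begin{Theorem}\label{th:pot}
Let $F$ be admissible with angle $0$. For every $\psi^0\in Y$, the sequence $(\phi^{n+\frac12},\psi^{n+1})$ converges uniformly to the solution of $(\mathcal S)$.
\end{Theorem}

\pf By Proposition \ref{pr:wp} the iterates stay in a compact set, so $(J_n)$ is bounded. Proposition \ref{pr:desc} then gives $\int_0^T\mathcal B(m^{n+1},m^{n+\frac12})\,dt\to0$.

Let $(\tilde\psi,\phi,\psi)$ be a limit point of $(\psi^n,\phi^{n+\frac12},\psi^{n+1})$. By continuity, $\phi=\Phi(\tilde\psi)$, $\psi=\Psi(\phi)$, and $\mathcal B(\phi\psi,\phi\tilde\psi)=0$ at every time. The last equality says that $\phi\psi$ minimizes $\mathcal B(\cdot,\phi\tilde\psi)$ over $X$. Hence $F[\phi\psi]=F[\phi\tilde\psi]$, and $(\phi,\psi)$ solves $(\mathcal S)$. This solution is unique, so the whole sequence converges.\qed

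\medskip
For local couplings, \cite[Theorem 1]{G} needs less regularity than Theorem \ref{th:pot} and also shows that the iterates are ordered. What Theorem \ref{th:pot} removes is locality.

\section{Failure of the scheme at every positive angle}

Fix $0<\theta<\pi/2$. Suppose that $\phi\approx1+\eta a$ and $\psi\approx1-\eta b$ with $\eta$ small, and that the coupling acts during a time so short that diffusion is negligible. In a rescaled time $s\in[0,3]$, the scheme then formally reduces to
\begin{equation}\label{model}
a_n'=h(s,a_n-b_n),\quad a_n(3)=0,\qquad\qquad b_{n+1}'=h(s,a_n-b_{n+1}),\quad b_{n+1}(0)=a_n(0).
\end{equation}
We first build a periodic orbit of (\ref{model}) in $\R^4$ and show that it traps approximate orbits. We then realize it in (\ref{back})--(\ref{forw}) with a time-independent coupling, and arrange that the iterates issued from $\psi^0=0$ enter the trap.

We need a way to make a map bounded without increasing its angle.

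\begin{Lem}\label{lem}
Let $H:\R^q\to\R^q$ be smooth, Lipschitz and strongly monotone, with angle at most $\vartheta$, and let $R>0$. There is a smooth Lipschitz map $\tilde H$ of angle at most $\vartheta$ such that $|\tilde H|\le2R$, and $\tilde H(z)=H(z)$ whenever $|H(z)|\le R$. If $H^{-1}$ is strongly monotone with constant $c$, then $\tilde H$ is $1/c$-Lipschitz.
\end{Lem}

\pf The map $H$ is a diffeomorphism of $\R^q$, and $H^{-1}$ is strongly monotone. Let $\chi$ be a smooth convex function on $\{|y|<2R\}$ that vanishes for $|y|\le R$ and whose gradient blows up at the boundary. The map $H^{-1}+\nabla\chi$ is strongly monotone with constant $c$, so it is an injective local diffeomorphism. It is proper, so it is onto $\R^q$. Let $\tilde H$ be its inverse. Inversion preserves the angle, because $\langle M^{-1}g,g\rangle=\overline{\langle Mg',g'\rangle}$ for an invertible matrix $M$ and $g'=M^{-1}g$. All the stated properties follow.\qed

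\medskip
We identify $E=\R^4$ with $\C^2$ and write $(z|z')=z_1\overline{z'_1}+z_2\overline{z'_2}$. Angles of maps of $E$ always refer to their real $4\times4$ Jacobian matrices. For $j=1,2,3$, let $\rho_j\ge0$ be a smooth function with compact support in $(j-1,j)$ and integral $1$.

\begin{Proposition}\label{pr:orbit}
There exist an even integer $N$, a number $r\in(0,\frac18]$, smooth curves $A,B:[0,3]\to E$ with $|B|\ge1$, and a smooth, bounded, Lipschitz map $h:\R\times E\to E$ vanishing for $s$ outside a compact subset of $(0,3)$, such that the following holds with $\lambda=e^{2i\pi/N}$.
\begin{itemize}
\item[(a)] For every $s$, the map $h(s,\cdot)$ has angle at most $\theta/2$.
\item[(b)] The curves $a_n=\lambda^nA$ and $b_n=\lambda^nB$ solve (\ref{model}).
\item[(c)] For $s\in[0,2]$, the map $h(s,\cdot)$ is constant on each closed ball of radius $2r$ centered at a point $a_n(s)-b_n(s)$ or $a_n(s)-b_{n+1}(s)$. For $s\in[2,3]$, it is $\frac17\rho_3(s)$-Lipschitz.
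\end{itemize}
\end{Proposition}

\pf Put $\omega=2\pi/N$ and
$$\kappa=\tfrac1{10}e^{i\theta/2},\qquad K(z_1,z_2)=(\kappa z_1,0),\qquad B_0=-(1+\kappa,1),\qquad \delta=(\lambda-1)B_0 .$$
The map $h(s,\cdot)$ will be the gradient of a convex function for $s\le2$, and a truncation of $\rho_3(s)K$ for $s\ge2$.

\step{The curves on $[2,3]$}
We solve
$$A'=\rho_3K(A-B),\quad A(3)=0,\qquad\qquad B'=\rho_3K(\bar\lambda A-B),\quad B(2)=B_0 .$$
The integral form of this linear system is a contraction with constant $2|\kappa|$. There is thus a unique solution, and it depends continuously on $\lambda$. The second component of $B$ is constantly $-1$.

For $\lambda=1$, the difference $A-B$ is a constant $p$. Then $A(2)=-Kp$ and $B_0=-(1+K)p$, so $p=(1,1)$. Writing $p_N=A(2)-B_0$, we conclude that, as $N\to\infty$,
\begin{equation}\label{lim}
p_N\to(1,1),\qquad \delta/\omega\to-i(1+\kappa,1).
\end{equation}

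\step{The curves on $[0,2]$}
The two limits in (\ref{lim}) form a basis of $\C^2$. For large $N$ there is therefore a unique $W$ with $(\delta/\omega|W)=(p_N|W)=1$, and $W$ converges as $N\to\infty$. Fix $c>0$ with $c<\im\kappa$ and $c\lim|W|^2<1$. Define
$$v_1=cW-\delta,\qquad v_2=p_N-cW,\qquad p(s)=\delta+\int_0^s(\rho_1v_1+\rho_2v_2),\qquad q(s)=p(s)-\delta .$$
The curve $p$ goes from $\delta$ to $cW$ and then to $p_N$. On $[0,2]$ we set $B=B_0$ and $A=B_0+p$. These curves join the previous ones smoothly, since all of them are constant near $s=2$. Moreover $A(0)=\lambda B(0)$, and on $[0,2]$
$$a_n-b_n=\lambda^np,\qquad a_n-b_{n+1}=\lambda^nq .$$

\step{A separation property}
We claim that for large $N$, for $j=1,2$ and for $s\in[j-1,j]$,
\begin{equation}\label{sep}
(p(s)|v_j)\ \text{is real, and}\quad (p(s)|v_j)>|(q(s)|v_j)| .
\end{equation}
As $s$ increases in $[j-1,j]$, both products increase by the same nonnegative real number. It is therefore enough to check (\ref{sep}) at $s=j-1$.

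For $j=1$ we have $q(0)=0$ and $(\delta|v_1)=c\omega-|\delta|^2$. This is positive for large $N$, because $\delta=O(\omega)$.

For $j=2$, the number $(p(1)|v_2)=c-c^2|W|^2$ is real and has a positive limit. By (\ref{lim}),
$$(q(1)|v_2)=(p(1)|v_2)-\omega\big(-i(2+\kappa)-c+o(1)\big).$$
The real part of $-i(2+\kappa)-c$ is $\im\kappa-c>0$. This proves (\ref{sep}). It is the only step that needs $\theta>0$.

Fix such an even $N$. By (\ref{sep}) and compactness, there is $\gamma>0$ such that, for $j=1,2$ and $s\in[j-1,j]$,
\begin{equation}\label{gap}
\re(z-p(s)|v_j)\le-4\gamma\qquad\text{for } z\in\{\lambda^kp(s):0<k<N\}\cup\{\lambda^kq(s):0\le k<N\}.
\end{equation}

\step{The map $h$}
Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3\gamma]$ and to $1$ on $[-\gamma,\infty)$.

Multiplication by $\kappa$ on $\C=\R^2$ has angle $\theta/2$. Apply Lemma \ref{lem} to it, with $R$ large, in the first component of $E$. This gives a bounded map $\tilde K$ of angle at most $\theta/2$ that equals $K$ on a ball centered at $0$ containing the ranges of $A-B$ and $A-\lambda B$. Its Lipschitz constant is at most $1/\re(1/\kappa)\le\sqrt2/10<1/7$. We set
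$$h(s,z)=\sum_{j=1}^2\rho_j(s)\sum_{k=0}^{N-1}\Gamma\Big(\re\big(\lambda^{-k}z-p(s)\,\big|\,v_j\big)\Big)\,\lambda^kv_j+\rho_3(s)\tilde K(z).$$
Each term of the double sum is the gradient of a convex function of $z$, which gives (a).

Choose $r\le\frac18$ with $2r|v_j|\le\gamma$ for $j=1,2$, and let $s\in[j-1,j]$. By (\ref{gap}), $h(s,\cdot)$ equals $\rho_j(s)\lambda^nv_j=a_n'(s)$ within distance $2r$ of $\lambda^np(s)$. It equals $0=b_{n+1}'(s)$ within distance $2r$ of $\lambda^nq(s)$. This gives (c), and (b) on $[0,2]$. On $[2,3]$, (b) is the definition of $A$ and $B$.\qed

\medskip
Property (c) makes this orbit robust.

\begin{Proposition}\label{pr:trap}
There is $\xi\in(0,r/4]$ with the following property. Let $a,b,a^+$ be $C^1$ curves on $[0,3]$ such that $\|a-a_n\|\le r$ for some $n$, and suppose that
$$|b'-h(s,a-b)|,\qquad|b(0)-a(0)|,\qquad|(a^+)'-h(s,a^+-b)|,\qquad|a^+(3)|$$
are all at most $\xi$. Then $\|b-b_{n+1}\|\le2r$ and $\|a^+-a_{n+1}\|\le r$.
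\end{Proposition}

\pf Suppose first that the four errors vanish. By (c), the curve $b_{n+1}+a(0)-a_n(0)$ solves the Cauchy problem for $b$ on $[0,2]$, so it equals $b$ there. The Lipschitz bound on $[2,3]$ then gives
$$\|b-b_{n+1}\|\le r+\tfrac17\big(r+\|b-b_{n+1}\|\big),\qquad\text{hence}\qquad\|b-b_{n+1}\|\le\tfrac43r .$$
In the same way, $y=\sup_{[2,3]}|a^+-a_{n+1}|$ satisfies $y\le\frac17(y+\frac43r)$, so $y\le\frac29r$. Since $\frac29r+\frac43r\le2r$, property (c) shows that $a^+-a_{n+1}$ is constant on $[0,2]$. Thus $\|a^+-a_{n+1}\|\le\frac29r$.

In general, Gronwall's lemma shows that $b$ and $a^+$ differ from these exact solutions by at most $C\xi$, where $C$ depends only on the Lipschitz constant of $h$. It suffices to take $C\xi\le\frac23r$.\qed

\medskip
We now return to the partial differential equations.

\begin{Theorem}\label{th:cex}
Let $d\ge1$, $\sigma>0$, $T>0$ and $0<\theta<\pi/2$. There exist an admissible coupling $F$ of angle at most $\theta$, a smooth positive probability density $m_0$, an integer $N'\ge1$ and a number $\eta>0$ such that the scheme with $u_T=0$ and $\psi^0=0$ satisfies, for all $n\ge1$,
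$$\|\phi^{n+N'+\frac12}-\phi^{n+\frac12}\|\ge\eta,\qquad\|\psi^{n+N'+1}-\psi^{n+1}\|\ge\eta,\qquad\|m^{n+N'+1}-m^{n+1}\|\ge\eta .$$
The function $F[m]$ is a trigonometric polynomial that depends smoothly on six Fourier coefficients of $m$. The same inequalities hold for every admissible coupling $\hat F$ with $\sup_m\|\hat F[m]-F[m]\|\le\eta^2$.
\end{Theorem}

\pf Let $e_k=\sqrt2\cos(k\pi x_1)$ and $\nu_k=\sigma^2k^2\pi^2/2$. We write
$$\Pi m=(\langle m,e_k\rangle)_{2\le k\le5}\in E,\qquad\Lambda=\operatorname{diag}(\nu_2,\dots,\nu_5),\qquad\mu=e^{-\nu_1T},\qquad M=\sup|h| .$$
The modes $e_2,\dots,e_5$ will carry the periodic orbit. The mode $e_1$ decays under the heat flow and will serve as a clock, from which the coupling reads the time. A term depending on the mass will advance this clock by $T$ during the second backward sweep only. We use that sweep to place the iterates near the orbit.

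\step{The coupling}
Fix $\ell\in(0,T/3]$ with $\ell\nu_5(6M+1)\le\xi/2$. The function $A'=h(s,A-B)$ has compact support in $(0,3)$, and we extend it by zero. Define $g:\R\times E\to E$ by $g(\tau,z)=0$ for $\tau\le0$ and
$$g(e^{-\nu_1t},z)=\frac1\ell\,h\Big(\frac t\ell,z\Big)+\frac1\ell\,A'\Big(\frac{t-T}{\ell}\Big),\qquad t\in\R .$$
The first term vanishes unless $0<t<T$, and the second unless $T<t<2T$. The map $g$ is smooth, bounded and Lipschitz, and each $g(\tau,\cdot)$ has angle at most $\theta/2$.

The last parameter is a large number $L$, and we put $\eta=L^{-2}$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$. They are uniform in all other variables, in particular in $n$ and $\hat F$. Define on $\R\times E$
$$H(y,z)=\big(L^{-3/2}y,\ L^{-1/4}z+g(y/L,z)\big).$$
For $\zeta=(\zeta_0,\zeta')\in\C\times\C^4$, put $S=L^{-3/2}|\zeta_0|^2+L^{-1/4}|\zeta'|^2$. Then
$$\langle DH\zeta,\zeta\rangle=S+L^{-1}\zeta_0\langle\partial_\tau g,\zeta'\rangle+\langle D_zg\,\zeta',\zeta'\rangle .$$
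Since $S\ge2L^{-7/8}|\zeta_0||\zeta'|$, the middle term is $O(L^{-1/8})S$. The last term lies in $\Sigma_{\theta/2}$. For large $L$, the Lipschitz map $H$ is therefore strongly monotone and has angle at most $\theta$. Let $\tilde H=(\tilde H_1,\dots,\tilde H_5)$ be given by Lemma \ref{lem} with $R=\sup|g|+1$, a number independent of $L$.

Let $\beta$ be smooth, bounded and nondecreasing, with $\beta(0)=-\nu_1$ and $\beta=0$ on $[\mu/2,\infty)$. We set
$$F[m]=\beta\Big(\int_\Omega m\Big)+\eta\sum_{k=1}^5\tilde H_k\Big(\frac{\langle m,e_1\rangle}{\eta},\frac{\Pi m}{\eta}\Big)e_k,\qquad\qquad m_0=1+\frac{e_1}{L}.$$
This coupling is admissible. It has angle at most $\theta$, because $\beta'\ge0$ and $\tilde H$ has angle at most $\theta$. We now follow the scheme for any $\hat F$ as in the statement.

\step{Size of the iterates}
Since $H(0)=0$, we have $\hat F[0]=-\nu_1+O(\eta^2)$. Hence $\phi^{\frac12}=e^{\nu_1(T-t)}+O(\eta^2)$ and $\psi^1(0)=\mu m_0+O(\eta^2)$.

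Run all the later half-steps with the term $\beta$ removed from $\hat F$. What remains of the coupling is $O(\eta)$ on all of $X$. Let $\bar m=1+L^{-1}e^{-\nu_1t}e_1$ be the heat flow of $m_0$. The maximum principle gives
\begin{equation}\label{size}
\psi^1=\mu\bar m+O(\eta),\qquad\phi^{n+\frac12}=1+O(\eta),\qquad\psi^{n+1}=\bar m+O(\eta)\qquad(n\ge1).
\end{equation}
These errors do not accumulate with $n$, because the bound on $\phi^{n+\frac12}$ does not use $\psi^n$. For large $L$, all the densities $m^1,m^{\frac32},m^2,\dots$ have mass at least $\mu/2$, so $\beta$ vanishes on them. By uniqueness, these are the true iterates.

\step{Reduction to the model}
By (\ref{size}), the argument of $\tilde H$ at the densities $m^2,m^{\frac52},\dots$ has the form $(y,z)$ with $y=Le^{-\nu_1t}+O(1)$ and $z=O(1)$. At such a point
$$H(y,z)=\big(0,\ \ell^{-1}h(t/\ell,z)\big)+o(1).$$
At the density $m^{\frac32}$ we have instead $y=Le^{-\nu_1(T+t)}+O(1)$, and
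$$H(y,z)=\big(0,\ \ell^{-1}A'(t/\ell)\big)+o(1).$$
In both cases $|H(y,z)|\le R$, so $\tilde H(y,z)=H(y,z)$.

For $n\ge1$ and $0\le s\le T/\ell$, put
$$a^n(s)=\eta^{-1}\Pi\phi^{n+\frac12}(\ell s),\qquad b^{n+1}(s)=-\eta^{-1}\Pi\psi^{n+1}(\ell s).$$
If $\phi=1+O(\eta)$ and $\psi=1+O(1/L)$, then $\phi\psi=\phi+\psi-1+O(\eta/L)$. Therefore
$$\eta^{-1}\Pi m^{n+1}=a^n-b^{n+1}+o(1),\qquad\eta^{-1}\Pi m^{n+\frac32}=a^{n+1}-b^{n+1}+o(1)\qquad(n\ge1).$$
We apply $\Pi$ to (\ref{back}) and (\ref{forw}). On the right-hand sides, the factor $\phi$ or $\psi$ can be replaced by $1$ at the cost of $O(\eta/L)$. We obtain, for $n\ge1$,
\begin{align*}
(a^1)'&=\ell\Lambda a^1+A'+o(1), & a^1(T/\ell)&=0,\\
(b^{n+1})'&=-\ell\Lambda b^{n+1}+h(s,a^n-b^{n+1})+o(1), & b^{n+1}(0)&=a^n(0)+o(1),\\
(a^{n+1})'&=\ell\Lambda a^{n+1}+h(s,a^{n+1}-b^{n+1})+o(1), & a^{n+1}(T/\ell)&=0.
\end{align*}
The condition at $s=0$ comes from $\Pi m^{n+1}(0)=\Pi m_0=0$.

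The functions $h$ and $A'$ are bounded by $M$ and vanish for $s\ge3$. The terms in $\Lambda$ are dissipative in the direction in which each equation is solved. Duhamel's formula thus gives
$$a^n(3)=o(1),\qquad|a^n|\le3M+o(1),\qquad|b^{n+1}|\le6M+o(1).$$
By the choice of $\ell$, the terms in $\Lambda$ are at most $\xi/2$ for large $L$.

\step{Conclusion}
For large $L$ we have, on $[0,3]$, $|(a^1)'-A'|\le\xi$ and $|a^1(3)|\le\xi$. Hence $\|a^1-A\|\le4\xi\le r$. Moreover, for every triple $(a^n,b^{n+1},a^{n+1})$, the four errors of Proposition \ref{pr:trap} are at most $\xi$. By induction,
$$|a^n-\lambda^{n-1}A|\le\tfrac18,\qquad|b^{n+1}-\lambda^nB|\le\tfrac14\qquad\text{on }[0,3],\text{ for all }n\ge1 .$$
Take $N'=N/2$, so that $\lambda^{N'}=-1$. Since $|A(0)|=|B(0)|$ and $|B|\ge1$, we get
$$|a^{n+N'}(0)-a^n(0)|\ge\tfrac32,\qquad|b^{n+N'+1}(3)-b^{n+1}(3)|\ge\tfrac32 .$$
We also have $\eta^{-1}\Pi m^{n+1}(3\ell)=-b^{n+1}(3)+o(1)$. The three inequalities follow, because $|\Pi m|\le\|m\|$ for every $m\in X$.\qed

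\medskip
The choice $\hat F[m](x)=F[m](x)+\eta^2\tanh m(x)$ gives an example that is strictly monotone and still has angle at most $\theta$. Note also that no subsequence of $(\psi^n)$ approaches the equilibrium, since the equilibrium is a fixed point of the continuous map $\cT^{N'}$.

\section{The scheme near the equilibrium}

Let $(\phi,\psi)$ be the solution of $(\mathcal S)$ and let $m=\phi\psi$. The angle of the coupling confines the spectrum of the linearized scheme to a lens with vertices $0$ and $1$. For $\theta=0$ the lens is a segment, and for $\theta=\pi/4$ it is the disc with diameter $[0,1]$.

\begin{Theorem}\label{th:loc}
Let $F$ be admissible with angle at most $\theta<\pi/2$. Every nonzero spectral value of $D\cT(\psi)$ has the form
$$\lambda=\frac1{1+w},\qquad w\in\Sigma_{2\theta}\setminus\{0\}.$$
If $\theta\le\pi/4$, the spectral radius is less than $1$. In that case $\psi$ is an asymptotically stable fixed point of $\cT$, and the scheme converges geometrically from every $\psi^0$ close enough to $\psi$ in $Y$.
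\end{Theorem}

\pf The range of $\cT$ is relatively compact, so $D\cT(\psi)$ is a compact operator. A nonzero spectral value $\lambda$ is therefore an eigenvalue. Put $w=1/\lambda-1$.

\step{The linearized equations}
Write an eigenvector as $-\psi b$ and its image under $D\Phi(\psi)$ as $\phi a$, where $a$ and $b$ are complex valued. Put
$$c=a-b,\qquad\mathcal Kg=DF[m](mg),\qquad(g,g')_m=\int_\Omega m\,g\overline{g'} .$$
By hypothesis, $(\mathcal Kg,g)_m\in\Sigma_\theta$ at every time. We linearize (\ref{back}) and (\ref{forw}), and divide the results by $\phi$ and by $-\lambda\psi$:
\begin{align}
\partial_ta+\frac{\sigma^2}2\Delta a+\sigma^2\nabla\ln\phi\cdot\nabla a&=\mathcal Kc, & a(T)&=0,\label{lina}\\
\partial_tb-\frac{\sigma^2}2\Delta b-\sigma^2\nabla\ln\psi\cdot\nabla b&=\mathcal K(c+wa), & c(0)&=-w\,a(0).\label{linb}
\end{align}

\step{An identity for $w$}
Equations (\ref{lina}) and (K) give
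$$\frac d{dt}(a,a)_m=(\mathcal Kc,a)_m+(a,\mathcal Kc)_m+\sigma^2\int_\Omega m|\nabla a|^2 .$$
In the derivative of $(a,b)_m=\langle\phi a,\psi b\rangle$, the Laplacians and the terms in $F[m]$ cancel:
$$\frac d{dt}(a,b)_m=(\mathcal Kc,b)_m+(a,\mathcal K(c+wa))_m .$$
Subtracting, we find
$$\frac d{dt}(a,c)_m=(\mathcal Kc,c)_m+\sigma^2\int_\Omega m|\nabla a|^2-\overline{w\,(\mathcal Ka,a)_m}.$$
We integrate over $[0,T]$ and use the two end conditions. The result is $wZ_2=\overline{Z_1}$, where
$$Z_1=\int_0^T\Big((\mathcal Kc,c)_m+\sigma^2\int_\Omega m|\nabla a|^2\Big)dt,\qquad Z_2=\int_\Omega m_0|a(0)|^2+\int_0^T(\mathcal Ka,a)_m\,dt .$$
Both numbers lie in $\Sigma_\theta$. If $Z_1\ne0$, it follows that $w\in\Sigma_{2\theta}\setminus\{0\}$.

\step{$Z_1$ does not vanish}
Suppose that $Z_1=0$. Since $\theta<\pi/2$, we get $(\mathcal Kc,c)_m=0$ at every time. For any $g$ and any real $\epsilon$,
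$$(\mathcal K(c+\epsilon g),c+\epsilon g)_m=\epsilon\big[(\mathcal Kc,g)_m+(\mathcal Kg,c)_m\big]+O(\epsilon^2)$$
lies in $\Sigma_\theta$. So the bracket lies in $\Sigma_\theta\cap(-\Sigma_\theta)=\{0\}$. Using both $g$ and $ig$, we obtain $\mathcal Kc=0$. Then $a=0$ by (\ref{lina}), and $-\lambda\psi b=D\Psi(\phi)(\phi a)=0$. This is impossible for an eigenvector.

\step{Stability}
If $\theta\le\pi/4$, then $\re w\ge0$ and $w\neq0$, so $|\lambda|<1$. The spectrum is compact, so the spectral radius is less than $1$. There is then an equivalent norm on $Y$ in which $D\cT(\psi)$ has norm less than $1$. In that norm, the $C^1$ map $\cT$ is a contraction of a small ball around $\psi$.\qed

\begin{Corollary}\label{cor}
Under the hypotheses of Theorem \ref{th:pot}, there are $C>0$ and $\varrho<1$, depending on the problem and on $\psi^0$, such that $\|\phi^{n+\frac12}-\phi\|+\|\psi^n-\psi\|\le C\varrho^n$ for all $n$.
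\end{Corollary}

\pf By Theorem \ref{th:pot}, the iterates enter the ball found above. The map $\Phi$ is Lipschitz near $\psi$.\qed

\section{Examples of instability}

The last result shows that eigenvalues come arbitrarily close to every point of the lens. In particular, the value $\pi/4$ cannot be increased.

\begin{Theorem}\label{th:sharp}
Let $d\ge1$, $\sigma>0$, $T>0$ and $0<\theta<\pi/2$. Let $w\neq0$ satisfy $|\arg w|<2\theta$, and let $\epsilon>0$. There exist smooth data and a smooth admissible coupling of angle at most $\theta$ such that $D\cT(\psi)$ has an eigenvalue within $\epsilon$ of $1/(1+w)$.

If $\theta>\pi/4$, there is such an example in which $\psi$ is an unstable fixed point of $(1-\tau)\mathrm{Id}+\tau\cT$ for every $\tau\in(0,1]$.
\end{Theorem}

\pf
\step{An explicit eigenvalue}
Let $\sqrt w$ be the principal square root. It differs from $\pm i$, so $\cot\zeta=\sqrt w$ for some $\zeta\in\C$. Put $\omega=(\zeta+j\pi)/T$ and $\kappa=\omega/\sqrt w$, with the integer $j$ so large that $\kappa\ne0$ and $|\arg\kappa|<\theta$. Let $K$ be the real $2\times2$ matrix of multiplication by $\kappa$. It has angle at most $\theta$, and $Kv=\kappa v$ for some nonzero $v\in\C^2$.

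For a real diagonal matrix $\Lambda$, let $\mathcal M_\Lambda$ be the operator $b\mapsto b^+$ on $C([0,T];\C^2)$ defined by
$$a'=\Lambda a+K(a-b),\quad a(T)=0,\qquad\qquad(b^+)'=-\Lambda b^++K(a-b^+),\quad b^+(0)=a(0).$$
For $\Lambda=0$, direct substitution shows that these equations are solved by
$$a=\sin(\omega(T-t))\,v,\qquad b=a+\sqrt w\cos(\omega(T-t))\,v,\qquad b^+=\frac b{1+w}.$$
The condition at $t=0$ holds because $\cot(\omega T)=\sqrt w$. Thus $1/(1+w)$ is an eigenvalue of $\mathcal M_0$.

The operator $\mathcal M_\Lambda$ is compact and depends continuously on $\Lambda$ in norm. Isolated eigenvalues of finite multiplicity persist under small perturbations \cite[Chapter IV, \S3]{K}. So $\mathcal M_\Lambda$ has an eigenvalue within $\epsilon$ of $1/(1+w)$ when $\Lambda$ is small.

\step{The game}
Let $m_0$ be a smooth positive probability density that depends on $x_1$ only and is constant near $x_1=0$ and $x_1=1$. We require $m_0\ge1$ on $[0,\frac19]\cup[\frac49,\frac59]\cup[\frac89,1]$, and $m_0\le\epsilon'$ on $[\frac29,\frac39]\cup[\frac69,\frac79]$.

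Let $\Lambda$ be the diagonal matrix of the first two positive Neumann eigenvalues of $g\mapsto-\frac{\sigma^2}{2m_0}(m_0g')'$. Let $g_1,g_2$ be the corresponding eigenfunctions, orthonormal in $L^2(m_0)$. They satisfy $\langle m_0,g_k\rangle=0$. Apply the min-max principle to a fixed three-dimensional space of functions that are affine on $[\frac29,\frac39]$ and $[\frac69,\frac79]$ and locally constant elsewhere. It gives $\Lambda=O(\epsilon')$, so we can make $\Lambda$ as small as the first step requires.

Let $\tilde K$ be the truncation of $K$ given by Lemma \ref{lem}, and set
$$u_T=\frac{\sigma^2}2\ln m_0,\qquad F[m]=\frac{\sigma^2}{2}\,\frac{\Delta\sqrt{m_0}}{\sqrt{m_0}}+\sum_{k=1}^2\tilde K_k\big(\langle m,g_1\rangle,\langle m,g_2\rangle\big)\,g_k .$$
This coupling is smooth and admissible, and has angle at most $\theta$. The solution of $(\mathcal S)$ is $\phi=\psi=\sqrt{m_0}$. Linearizing as in (\ref{lina})--(\ref{linb}), we see that $D\cT(\psi)$ preserves the space of functions $-\psi\,(b_1(t)g_1+b_2(t)g_2)$ and acts on it as $\mathcal M_\Lambda$. This proves the first assertion.

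\step{Instability}
If $\theta>\pi/4$, we can choose $w$ with $\pi/2<\arg w<2\theta$ and $|w|$ so small that $\re\frac1{1+w}>1$. For small $\epsilon$, the eigenvalue $\lambda$ found above has $\re\lambda>1$. Then $|1-\tau+\tau\lambda|>1$ for every $\tau\in(0,1]$. A fixed point of a $C^2$ map of a Banach space is Lyapunov unstable if the derivative there has spectral radius greater than $1$ \cite[Theorem 5.1.5]{H}. This applies here, because $\cT$ is smooth.\qed

\end{document}
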